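# Inferring Canonical Automata for Data Languages of Finite Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning of deterministic register automata relies on the fact that only boundedly many values of a prefix can matter later. This fails for a service with arbitrarily many accounts, or one that detects replayed tokens. For data compared by equality, we introduce a weaker condition. A language has *finite degree* if, for some $K$, the verdict on a word is a fixed function of the verdicts obtained by breaking some of any $K$ equalities between a prefix and the rest. We prove that the languages of finite degree that are regular on words of bounded width have canonical automata, are effectively closed under Boolean operations and reversal, and have a decidable equivalence problem. The class strictly contains the Boolean closure of deterministic, boundedly ambiguous, and positive register automata, session automata, and bar automata. One algorithm learns the whole class from membership and equivalence queries. For each fixed degree, it finds a correct automaton in time polynomial in the size of the canonical automaton and the length of counterexamples.

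## 1 Introduction

Automata learning builds a model of a component from tests [1]. When the component handles names, passwords, or identifiers, the model has to describe how such values affect its behavior. Howar, Steffen, Jonsson, and Cassel [16] showed how to learn deterministic register automata (DRAs) for this purpose. Their algorithm removes equalities from a counterexample until only the essential ones remain, and stores the *memorable* values of a prefix in registers. They closed by asking about the limits of this technology.

One limit is that a value is memorable if it matters for *some* continuation. A server with arbitrarily many accounts has arbitrarily many memorable values, although any single login depends on few of them. Nondeterministic register automata (NRAs) express more. But they are not closed under complement, their equivalence problem is undecidable [20], and they cannot say that no token is used twice. Robust classes of data languages with decidable equivalence have proved hard to find [3].

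We restrict how equalities can interact within *one* word, and leave the number of memorable values unrestricted. Split a word, choose $K$ values, and rename some of them in the suffix. This gives a cube of $2^K$ words. A language has *degree* less than $K$ if the verdict on the original word is a fixed function of the other verdicts in the cube. We call it *tame* if it has finite degree and, for each bound, is regular on the words in which that many values are in use at a time. We prove the following.

- **Canonical automata** (Theorem 1). The tame languages are those of *determinate forking automata*. When such an automaton runs out of registers, it splits into copies that forget different values, and combines their verdicts.
- **Robustness** (Theorems 2–4). Tame languages are effectively closed under Boolean operations and reversal. Determinacy, equivalence, and inclusion of an arbitrary NRA in a tame language are decidable. The general bounds come from Ramsey's theorem and are non-elementary.
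- **Expressiveness** (Theorem 5). The class strictly contains the Boolean closure of five families of data languages that have been studied separately.
- **Learning** (Theorem 6). All tame languages are learnable without knowledge of the degree, in polynomial time for each fixed degree. Further computation turns the result into the canonical automaton.

*Related Work.* The approach of [16] builds on the canonical DRAs of [7]. Its successors, including recent ones [9, 10], and the nominal version of $L^*$ [18] learn languages of deterministic automata. We know of three lines of work that go further.

Moerman and Sammartino [17] learn residual NRAs, a class that we do not claim to contain. Bollig et al. [6] learn session automata, which accept only words of bounded width and can be complemented only relative to such words. From them we take the idea of learning symbolic words over a growing set of registers. Frank et al. [11] learn bar automata [22] from queries about words with explicit binders, whereas our queries are plain data words. The first example in Section 4 lies outside all these classes.

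Inclusion or equivalence is known to be decidable for unambiguous [5, 19], positive [12], and bar automata [22], by arguments specific to each model. Our results cover their Boolean combinations. Two-variable logic [4] and one-register alternating automata [8] give other decidable Boolean classes. Proposition 2 shows that these cannot be merged with ours.

Several of our tools have precedents. Alternating sums over cubes of renamings occur in [5], and communication between prefix and suffix is studied in [23]. Unique completion of a cube from its other vertices is an axiom of parallelepiped structures and nilspaces [2, 15]. The majority rule for Boolean functions of low sensitivity is due to Gopalan et al. [13]. To our knowledge, the class of tame languages, its automata, and its closure and extension theorems are new.

*Organization.* Section 2 develops the languages and automata, Section 3 the learning algorithm, and Section 4 two examples. Section 5 concludes. Each numbered result is stated directly after the argument that proves it.

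## 2 Forking automata and data languages

Fix an infinite set $D$ of data values and a finite set $A$ of actions. A *data word* is a sequence $w=\alpha_1(d_1)\dots\alpha_m(d_m)$. An action with several parameters is written as several consecutive actions. A *data language* $\mathcal L$ is a set of data words closed under permutations of $D$, and $\mathcal L(w)\in\{+,-\}$ is its *verdict* on $w$. We identify whole words that differ by a permutation, and write $[K]=\{1,\dots,K\}$.

### 2.1 The degree of a data language

A *link* of $w$ is a pair $(i,j)$ of consecutive occurrences of one value. It *crosses the gap* $g$ if $i\le g<j$. The *width* of $w$ is the largest number of links crossing one gap.

A word is determined by its actions and links. For a set $T$ of links, $w-T$ is the word with the same actions and the remaining links. If $w=uv$, the links crossing the gap after $u$ correspond to the values shared by $u$ and $v$. Removing one of them amounts to replacing its value by a new one throughout $v$, or equivalently throughout $u$.

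**Definition 1 (Profiles).** A *probe* of dimension $K\ge1$ is a tuple $(w;e_1,\dots,e_K)$ in which each $e_i$ is a link of $w$ or is *blank*. The links must be distinct and cross a common gap. For $S\subseteq[K]$, let $w_S$ result from $w$ by removing the links $e_i$ with $i\notin S$. The *profile* of the probe in $\mathcal L$ is the map $P(S)=\mathcal L(w_S)$. Its *top* is $P([K])$. Its *corner* $\partial P$ is its restriction to the proper subsets of $[K]$. □

**Definition 2 (Degree).** A *$K$-rule* $\Phi$ assigns a verdict to every map from the proper subsets of $[K]$ to $\{+,-\}$. A language *obeys* $\Phi$ if $P([K])=\Phi(\partial P)$ for all its profiles of dimension $K$. Its *degree* is the least $k$ such that it obeys some $(k+1)$-rule, or $\infty$ if there is none. □

A language that obeys a $K$-rule also obeys a $(K+1)$-rule: apply the former to $S\mapsto P(S\cup\{K+1\})$. A probe that is entirely blank has a constant profile. Hence:

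(C) If $\mathcal L$ obeys $\Phi$ and some word has verdict $b$, then $\Phi$ maps the constant corner $b$ to $b$.

Call a link $e$ of $w$ *sensitive* if $\mathcal L(w-e)\ne\mathcal L(w)$. The *sensitivity* of $\mathcal L$ is the supremum, over all words and gaps, of the number of sensitive links crossing the gap.

For $K=2s+1$, let $\mathrm{Maj}_s$ be the rule that returns the majority of the values $P([K]\setminus\{i\})$. It holds at all probes of $w$ exactly when at most $s$ sensitive links cross each gap of $w$. Sufficiency is immediate, and for necessity take $s+1$ sensitive links and $s$ blanks. So sensitivity $s$ implies degree at most $2s$.

*Example 1.* The language $\mathcal L_{rep}$ of words in which some value occurs twice has degree 1, since the top of a two-dimensional profile is the disjunction of its corner.

The language $\mathcal L_{even}$ of words with an even number of distinct values also has degree 1. Removing any link flips the verdict, so the top is the exclusive or of the corner. Its sensitivity is infinite.

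Let $\mathcal L_=$ consist of the words $u\,\#(d)\,v$ with exactly one action $\#$ in which $u$ and $v$ have the same set of values. If $u=v$ has $K$ distinct values, the $K$ links across $\#$ give a profile that is $+$ only at the top. By (C), $\mathcal L_=$ has infinite degree. □

Words of bounded width can be written over a finite alphabet (cf. [6]). Let
$$\Sigma_K=(A\times[K])\cup\{\mathsf{new}_1,\dots,\mathsf{new}_K\}.$$
To decode $x\in\Sigma_K^*$, start with $K$ *slots* holding distinct values. The letter $(\alpha,i)$ emits $\alpha$ with the value in slot $i$. The letter $\mathsf{new}_i$ discards that value and replaces it by one never used before. The resulting data word $dec(x)$ has width at most $K$.

Conversely, every word of width less than $K$ is some $dec(x)$. Keep the values that will recur in their slots, and use a remaining slot for each first occurrence. Put $\mathcal L^{[K]}=\{x\in\Sigma_K^* : dec(x)\in\mathcal L\}$.

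**Definition 3.** A data language $\mathcal L$ is *tame* if it has finite degree and $\mathcal L^{[K]}$ is regular for every $K$. □

### 2.2 Canonical forking automata

**Definition 4.** A *forking automaton* $\mathcal M$ with $K$ registers consists of a complete DFA $(Q,q_0,\delta,\lambda)$ over $\Sigma_K$, with $\lambda:Q\to\{+,-\}$, and a $K$-rule $\Phi$. We call the DFA its *control* and the elements of $Q$ its *locations*. □

A *valuation* is an injective partial map $\nu:[K]\to D$. For $S\subseteq[K]$, let $y_S$ list the letters $\mathsf{new}_i$ with $i\notin S$ in increasing order. The verdict $V(q,\nu,v)$ on a remaining input $v$ is defined as follows.

- *End.* $V(q,\nu,\varepsilon)=\lambda(q)$.
- *Read.* Let $v=\alpha(d)v'$. If $\nu(i)=d$, or if $d$ is not stored and $i$ is the first empty register, then $V(q,\nu,v)=V(\delta(q,(\alpha,i)),\nu[i\mapsto d],v')$.
- *Fork.* If the next value is not stored and all registers are full, then
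$$V(q,\nu,v)=\Phi\big(S\mapsto V(\delta(q,y_S),\nu|_S,v)\big),\qquad S\subsetneq[K].$$

Every fork is followed by a read, so the recursion terminates. The language $L(\mathcal M)$ consists of the words $w$ with $V(q_0,\emptyset,w)=+$. We call $\mathcal M$ *determinate* if $L(\mathcal M)$ obeys $\Phi$ and the control accepts exactly $L(\mathcal M)^{[K]}$.

*Branches.* A *branch* is a triple $(x,\nu,v)$ reached in this recursion from $(\varepsilon,\emptyset,w)$, where $x$ collects the letters passed to $\delta$. Register $i$ is full exactly when $x$ has a letter $(\alpha,i)$ with no later $\mathsf{new}_i$. The branch *represents* a word $\langle x,\nu,v\rangle=uv$. Here $u$ is $dec(x)$, with values chosen so that these letters carry $\nu(i)$ and no other value of $u$ occurs in $v$. The definitions give three facts.

(B1) $\langle\varepsilon,\emptyset,w\rangle=w$ and $\langle x,\nu,\varepsilon\rangle=dec(x)$.

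(B2) A read does not change the represented word. Indeed, a next value that is not stored does not occur in $u$.

(B3) At a fork, let $e_i$ be the link of $\nu(i)$ between $u$ and $v$, or blank if $\nu(i)$ does not occur in $v$. For this probe, $\langle xy_S,\nu|_S,v\rangle=\langle x,\nu,v\rangle_S$.

Suppose that $\mathcal L$ obeys $\Phi$ and that the control accepts $\mathcal L^{[K]}$. Then $V(\delta(q_0,x),\nu,v)=\mathcal L(\langle x,\nu,v\rangle)$ for every branch. This follows by induction along the recursion, with (B1)–(B3) for its three cases.

**Lemma 1.** If $\mathcal L$ obeys the rule of $\mathcal M$ and the control of $\mathcal M$ accepts $\mathcal L^{[K]}$, then $L(\mathcal M)=\mathcal L$ and $\mathcal M$ is determinate. □

*Evaluation.* Let $\mathcal M$ be any forking automaton. On a word of length $m$, the recursion meets at most $|Q|(m+1)^{K+1}$ arguments, so dynamic programming evaluates it.

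Next, run $\mathcal M$ on $dec(x)$ for $x\in\Sigma_W^*$. Abstract each register to "empty", "holds the value now in slot $j$", or "holds a discarded value". The location and this abstraction determine the reads and forks caused by the next letter of $x$, and the resulting abstractions. So the verdicts of the finitely many abstract states on a suffix $ay$ of $x$ are fixed Boolean functions of their verdicts on $y$. A finite automaton reading from right to left computes them.

**Lemma 2.** The verdicts of all branches of $\mathcal M$ on a word of length $m\ge1$ can be tabulated in time polynomial in $|Q|$ and $(m+1)^K$. For every $W$, the language $L(\mathcal M)^{[W]}$ is effectively regular. □

*The canonical automaton.* Let $\mathcal L$ have degree $K-1$, and let $\mathcal L^{[K]}$ be regular. Take the minimal DFA of $\mathcal L^{[K]}$ as control. Take the rule that returns $+$ exactly on the corners of those profiles of $\mathcal L$ whose top is $+$. We call this the *canonical automaton* of $\mathcal L$. By Lemma 1, it is determinate and accepts $\mathcal L$.

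Conversely, the language of a determinate automaton is tame by Lemma 2. A determinate automaton for $\mathcal L$ has at least $K$ registers, by the definition of degree. Its control, restricted to $\Sigma_K$, accepts $\mathcal L^{[K]}$. This gives a Myhill–Nerode theorem.

**Theorem 1.** The following are equivalent for a data language $\mathcal L$.

1. $\mathcal L$ is tame.
2. $\mathcal L$ has finite degree $k$, and $\mathcal L^{[k+1]}$ has finite Nerode index.
3. A determinate forking automaton accepts $\mathcal L$.

In this case the canonical automaton has both the fewest registers and the fewest locations among the determinate forking automata for $\mathcal L$. □

### 2.3 Closure and decidability

A corner of $\mathcal L_1\cap\mathcal L_2$ does not reveal the corners of $\mathcal L_1$ and $\mathcal L_2$, so rules cannot simply be combined. We show instead that, given enough links, some can be removed without changing any of several verdicts.

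*Simultaneous removal.* Say that a map $P:2^{[R]}\to\{+,-\}$ obeys a $K$-rule $\Phi$ if, for all $Y\subseteq[R]$ and $i_1<\dots<i_K$ in $Y$,
$$P(Y)=\Phi\big(S\mapsto P(Y\setminus\{i_h:h\notin S\})\big).$$
If a language obeys $\Phi$, so do its profiles of dimension $R$, because $(w_Y;e_{i_1},\dots,e_{i_K})$ is a probe.

Let $P_1,\dots,P_c$ each obey some $K$-rule. Put $G=(P_1,\dots,P_c)$ and $t=2^{cK}+K$. Color each $T\subseteq[R]$ by $G([R]\setminus T)$, and apply Ramsey's theorem [14] successively to the set sizes $1,\dots,t$. For a computable $R=R(K,c)$, we obtain a set $Z$ of size $t$ such that the color of $T\subseteq Z$ depends only on $|T|$. Call this color $\gamma_{|T|}$.

For $j\le t-K$, choose $T\subseteq Z$ of size $j$. Apply the rules at $Y=[R]\setminus T$ to $K$ elements of $Z\setminus T$. This yields $\gamma_j=\psi(\gamma_{j+1},\dots,\gamma_{j+K})$, with $\psi$ independent of $j$. Hence the windows $\sigma_j=(\gamma_j,\dots,\gamma_{j+K-1})$, for $0\le j\le t-K+1$, satisfy $\sigma_j=\theta(\sigma_{j+1})$ for a single map $\theta$.

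There are more than $2^{cK}$ windows, so $\sigma_i=\sigma_j$ for some $i<j$. Applying $\theta^i$ gives $\sigma_0=\sigma_{j-i}$. Thus removing $j-i$ elements of $Z$ from $[R]$ leaves $G$ unchanged.

**Lemma 3.** There is a computable $R=R(K,c)$ such that, whenever at most $c$ maps $P_j:2^{[R]}\to\{+,-\}$ each obey a $K$-rule, some $S\subsetneq[R]$ satisfies $P_j(S)=P_j([R])$ for all $j$. □

Now let $\mathcal L$ be a Boolean combination of $c$ languages of degree less than $K$. Take two probes of dimension $R=R(K,2c)$ whose profiles $P,P'$ in $\mathcal L$ have the same corner. Apply Lemma 3 to the $2c$ profiles of these probes in the given languages. For the resulting proper subset $S$,
$$P([R])=P(S)=P'(S)=P'([R]).$$
So in $\mathcal L$ the corner determines the top.

**Theorem 2.** A Boolean combination of $c$ data languages of degree less than $K$ has degree less than $R(K,2c)$. □

*Extension from bounded width.* Determinacy is a condition on words of all widths. We show that a rule that is consistent up to a certain width can never force contradictory verdicts on a wider word.

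Let $\Phi$ be a $K$-rule and $W=2K+R(K,4^K)$. Let $F$ assign verdicts to the words of width at most $W$, so that $\Phi$ holds at all their probes. We extend $F$ by induction on the number of links. Let $w$ have width greater than $W$. Assume that $F$ is defined on all words with fewer links and that $\Phi$ holds at their probes.

Suppose that neither verdict works for $w$. Then for each $b\in\{+,-\}$ there is a probe $\pi_b$ of $w$ that violates $\Phi$ if we set $F(w)=b$. Let $E$ be the set of the at most $2K$ links in $\pi_+$ and $\pi_-$. Choose a set $X$ of $R(K,4^K)$ links outside $E$ that cross a common gap. For each nonempty $T\subseteq E$, define
$$P_T(Y)=F\big(w-T-(X\setminus Y)\big),\qquad Y\subseteq X.$$
These maps involve only words with fewer links than $w$, so they obey $\Phi$. Lemma 3 gives $Y\subsetneq X$ such that $w'=w-(X\setminus Y)$ satisfies $F(w'-T)=F(w-T)$ for all nonempty $T\subseteq E$.

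The word $w'$ has fewer links than $w$, so $b=F(w')$ is defined. The links and blanks of $\pi_b$ also form a probe of $w'$. Its profile is the one that $\pi_b$ has when $F(w)=b$. So it violates $\Phi$, contrary to the induction hypothesis.

Hence some verdict works for $w$. It is unique, since $w$ has a probe without blanks, whose corner is already defined.

*A quadratic bound for majority.* For $\Phi=\mathrm{Maj}_s$, the induction goes through with $W=(s+1)^2$. Call a link $e$ of $w$ positive or negative according to $F(w-e)$. Take $p$ positive links crossing one gap and $n$ negative links crossing one gap, possibly a different one.

For a positive $e$ and a negative $e'$, either $e'$ is sensitive in $w-e$ or $e$ is sensitive in $w-e'$. Counting pairs gives $pn\le s(p+n)$, that is,
$$(p-s)(n-s)\le s^2.$$
Consider a gap with $p+n>(s+1)^2$. If both numbers exceeded $s$, the inequality would give $p+n\le s^2+1+2s$, which is false. So, say, $n\le s$, and then $p-s>s^2$. By the inequality, at most $s$ negative links cross any gap. Thus $F(w)=+$ works.

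**Theorem 3.** For each $K$ there is a computable $W\ge K$ with the following property. Every assignment of verdicts to the words of width at most $W$ that obeys a $K$-rule $\Phi$ extends to exactly one data language obeying $\Phi$. For $\Phi=\mathrm{Maj}_s$, one can take $W=(s+1)^2$. □

*Testing determinacy.* Given $\mathcal M$, first compare its control with $L(\mathcal M)^{[K]}$, using Lemma 2.

Then take $W$ from Theorem 3, and consider words $x,z\in\Sigma_{W+K+1}^*$ and distinct slots $i_1,\dots,i_K$. Inserting the letters $\mathsf{new}_{i_h}$ with $h\notin S$ between $x$ and $z$ and decoding gives the words $w_S$ of a probe. Every probe of a word of width at most $W$ arises in this way, with unused slots for the blanks. Using $2^K$ copies of a DFA for $L(\mathcal M)^{[W+K+1]}$, we can decide whether any of these probes violates $\Phi$.

If either test fails, $\mathcal M$ is not determinate. If both succeed, Theorem 3 gives a language $\mathcal L$ that obeys $\Phi$ and agrees with $L(\mathcal M)$ up to width $W\ge K$. The control then accepts $\mathcal L^{[K]}$, and Lemma 1 applies.

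**Proposition 1.** It is decidable whether a forking automaton $\mathcal M$ is determinate. If it is not, one can compute a word on which its control and $L(\mathcal M)^{[K]}$ differ, or a probe at which $L(\mathcal M)$ violates its rule. □

*Nondeterministic automata.* An NRA $\mathcal N$ has finitely many locations and $r$ registers. Its transitions impose equalities and disequalities on the input value and the old and new register contents, so values may be guessed. A *state* is a location together with register contents. Since transitions are invariant under permutations, we have:

(N) If an accepting run on $uv$ is in state $\kappa$ after $u$, and a permutation $\tau$ fixes the values of $\kappa$, then $u\,\tau(v)$ has an accepting run that is in $\kappa$ after $u$.

In particular, acceptance survives the removal of any links at this gap whose values are not in $\kappa$.

The language $L(\mathcal N)^{[K]}$ is effectively regular. An NFA records the location and the equality pattern of the $r$ registers and $K$ slots, and marks the stored values that a slot has discarded. On $\mathsf{new}_i$, it gives slot $i$ a value different from all slot values and marked values. Runs of $\mathcal N$ project to runs of this NFA. Conversely, a run of the NFA lifts to a run of $\mathcal N$ if we choose a never-used value whenever the pattern calls for one not currently held.

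*Decision procedures.* Let $\mathcal L$ have degree at most $k$, and let $w\in L(\mathcal N)\setminus\mathcal L$ have as few links as possible. Suppose that more than $k+r$ links cross some gap. Then $k+1$ of them have values outside the state of an accepting run at that gap. For the probe they form, every $w_S$ lies in $L(\mathcal N)$ by (N). By minimality, its corner in $\mathcal L$ is constantly $+$, while its top is $-$. This contradicts (C).

So $w$ has width at most $k+r$, and
$$L(\mathcal N)\subseteq\mathcal L\iff L(\mathcal N)^{[k+r+1]}\subseteq\mathcal L^{[k+r+1]}.$$
For a Boolean combination of determinate forking automata, Theorem 2 supplies $k$ and Lemma 2 makes the right side decidable. Letting $\mathcal N$ accept everything, we can decide universality of Boolean combinations, and hence emptiness and equivalence.

A Boolean combination is tame, so it has a determinate automaton. We find one by enumerating automata and testing determinacy and equivalence. Finally, the reversal of $\mathcal L$ obeys the same rules as $\mathcal L$, and $dec$ commutes with reversal. By Lemma 1 it suffices to reverse the language of the control.

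**Theorem 4.** Tame languages, given by determinate forking automata, are effectively closed under union, intersection, complement, and reversal. Their emptiness, inclusion, and equivalence problems are decidable. So is the inclusion of the language of an NRA in a tame language. □

### 2.4 Expressive power

We bound the sensitivity of five families of languages. Fix a word $uv$ and the gap after $u$. For an NRA with $r$ registers, (N) shows that at most $r$ sensitive links cross this gap if $uv$ is accepted.

**(a) Both $\mathcal L$ and its complement have NRAs with $r$ registers.** This includes DRAs. The bound just given applies to every word, so the sensitivity is at most $r$.

**(b) $\mathcal L$ has an NRA with $r$ registers and at most $c$ accepting runs per word,** where $c\ge1$. Let $uv$ be rejected, and let $a_1,\dots,a_t$ be the values of its sensitive links at the gap, with $t\ge1$. Choose distinct new values $a_i'$, and let $\tau_i$ swap $a_i$ and $a_i'$. Let $\kappa_i$ be the state after $u$ of an accepting run on $u\,\tau_i(v)$.

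Say that $\kappa_i$ *touches* $j$ if it holds $a_j$ or $a_j'$. By (N), $\kappa_i$ touches $i$, so it touches at most $r-1$ other indices. By Turán's theorem, there is a set $I$ of at least $t/(2r-1)$ indices in which no $\kappa_i$ touches another member of $I$.

Apply all $\tau_i$ with $i\in I$ to $v$. By (N), the resulting word has an accepting run through each $\kappa_i$ with $i\in I$, and these states are distinct. Hence $|I|\le c$, and the sensitivity is at most $2cr$.

**(c) $\mathcal L$ is positive** [12]: it has an NRA with $r$ registers and is closed under arbitrary maps on $D$. Since $w$ is an image of $w-e$, rejected words have no sensitive links. The sensitivity is at most $r$.

**(d) $\mathcal L$ is the local freshness language of a bar automaton with $r$ names** [22]. Such an automaton is an NFA over $r$ names and their binders, accepting closed strings. The language $\mathcal L$ is obtained by closing under $\alpha$-equivalence and erasing the binding marks. It is an NRA language [22].

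Let $uv$ arise from the string $xy$, split at the same gap. The number of free names of the suffix is invariant under $\alpha$-equivalence of the whole string, so $y$ has at most $r$ free names. They occur in both $u$ and $v$, because $xy$ is closed. Swapping two other values in $y$ preserves its $\alpha$-class, and hence acceptance.

So an accepted word has at most $r$ sensitive links at the gap. A rejected word has none. After a value $a$ has been replaced in $v$ by a new value $a'$, neither is shared, so swapping them back would preserve acceptance.

**(e) $\mathcal L$ has a session automaton with $r$ registers** [6]. This also covers bar automata under global freshness [22]. Accepted words have width at most $r$. A gap crossed by more than $r+1$ links therefore has no sensitive link, and the sensitivity is at most $r+1$. For regularity of $\mathcal L^{[K]}$, the NFA of Section 2.3 needs one more bit per slot, recording whether its value has been emitted. This decides the tests for global freshness.

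All five families are therefore tame. A link that is sensitive for a Boolean combination is sensitive for one of its members, so sensitivities add up. The language $\mathcal L_{even}$ has infinite sensitivity. It is tame, because a DFA can track which slot values have been emitted, together with a parity.

**Theorem 5.** Every Boolean combination of languages of kinds (a)–(e) is tame, and its sensitivity is at most the sum of the bounds above. Some tame languages are not such combinations. □

The class cannot be enlarged by $\mathcal L_=$ without losing decidability. We use the customary encoding of Post's correspondence problem (cf. [20]). Given pairs $(x_i,y_i)$, take indices and letters as actions. Let $\mathcal R$ contain the words with an action sequence
$$i_1x_{i_1}\dots i_nx_{i_n}\ \#\ j_1y_{j_1}\dots j_ly_{j_l},\qquad n,l\ge1.$$
Let $\mathcal B$ contain the words that show one of the following, ignoring the parameter of $\#$:

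- equal values at two positions on one side of $\#$;
- equal values with different actions;
- two index positions, or two letter positions, whose values recur in the opposite order on the other side.

The language $\mathcal R$ is of kind (a) and $\mathcal B$ is of kind (c). A word in $(\mathcal R\setminus\mathcal B)\cap\mathcal L_=$ defines a bijection between the two sides that preserves actions, the order of indices, and the order of letters. Such a word exists exactly when the instance has a solution.

**Proposition 2.** Given a set of actions and a determinate forking automaton $\mathcal M$, it is undecidable whether $L(\mathcal M)\cap\mathcal L_=$ is empty. □

## 3 Active learning of canonical forking automata

The learner knows $A$ and has to find an unknown tame language $\mathcal L$. A *membership query* returns the verdict on a data word. An *equivalence query* submits a forking automaton $\mathcal H$, not necessarily determinate. It returns success or a word on which $L(\mathcal H)$ and $\mathcal L$ differ.

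We use the variant of $L^*$ by Rivest and Schapire [21] as a subroutine. Suppose the target's minimal DFA has $n$ states over $\sigma$ letters, and counterexamples have length at most $\ell$. Then the subroutine runs in polynomial time and asks $O(\sigma n^2+n\log\ell)$ membership queries. It receives at most $n-1$ counterexamples, and its hypotheses have at most $n$ states.

### 3.1 Hypothesis construction

The algorithm runs in phases $J=1,2,\dots$. Phase $J$ starts a new DFA learner for $\mathcal L^{[J]}$, and answers its query $x$ by a membership query for $dec(x)$. It also keeps a set $T$ of corners of dimension $J$, initially empty. Every element of $T$ will be the corner of a profile of $\mathcal L$ with top $+$.

The hypothesis $\mathcal H$ has $J$ registers. Its control is the current hypothesis of the DFA learner. Its rule $\Phi$ returns $+$ exactly on $T$.

### 3.2 Hypothesis validation

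A counterexample $w$ may be much wider than any word that the DFA learner can represent. We follow one path through the computation of $\mathcal H$ on $w$, maintaining a branch $(x,\nu,v)$ with
$$V(\delta(q_0,x),\nu,v)\ne\mathcal L(\langle x,\nu,v\rangle).\tag{1}$$
This holds initially by (B1), and reads preserve it by (B2). At a fork, $2^J$ membership queries give the profile $P$ in $\mathcal L$ of the probe from (B3).

If $\Phi(\partial P)=P([J])$, then the two sides of (1) are values of $\Phi$ on two corners. These corners must differ at some proper subset $S$. We find $S$ by Lemma 2 and continue with the branch $(xy_S,\nu|_S,v)$, which satisfies (1) again.

The analysis stops in one of three ways.

**A: Extending the rule.** At a fork, $P([J])=+$ and $\partial P\notin T$. We add $\partial P$ to $T$.

**B: Adding a register.** At a fork, $P([J])=-$ and $\partial P\in T$. Then two profiles of $\mathcal L$ have the same corner and different tops, so the degree is at least $J$. We start phase $J+1$.

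**C: Refining the control.** The input is exhausted. By (1) and (B1), the control misclassifies $x$. We pass $x$ to the DFA learner.

Each input position causes at most one fork on the path, and adds at most $J+1$ letters to $x$.

**Proposition 3.** In phase $J$, a counterexample of length $m$ is processed with at most $2^Jm$ membership queries. It yields a new element of $T$, a proof that the degree is at least $J$, or a counterexample of length at most $(J+1)m$ for the DFA learner. □

### 3.3 Correctness and complexity

Let the canonical automaton of $\mathcal L$ have $K$ registers and $n$ locations. Let $\rho\le2^{2^K}$ be the number of profiles of $\mathcal L$ of dimension $K$. Let $m\ge1$ bound the length of the teacher's counterexamples.

Case B cannot occur in phase $K$, so there are at most $K$ phases. For $J\le K$, the minimal DFA of $\mathcal L^{[J]}=\mathcal L^{[K]}\cap\Sigma_J^*$ over $\Sigma_J$ has at most $n$ states. Padding with blanks shows that there are at most $\rho$ profiles of dimension $J$.

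Within a phase, case A therefore occurs at most $\rho$ times and case C at most $n-1$ times. So a phase forms at most $n+\rho$ hypotheses and asks $O(J|A|n^2+2^Jm(n+\rho))$ membership queries. Since every counterexample leads to one of the three cases, some hypothesis is correct. Lemma 2 bounds the running time.

*Reaching the canonical automaton.* The first correct hypothesis need not be determinate, but the learner can use it to answer all further membership queries. It continues the run, now testing each hypothesis $\mathcal H$ with Proposition 1, beginning with the current one. Only new hypotheses that are determinate are submitted. A failed test gives one of two witnesses.

- The control and $L(\mathcal H)^{[J]}$ differ on $x$. Then $x$ is a counterexample for the DFA learner, or $dec(x)$ is a counterexample to $\mathcal H$.
- $L(\mathcal H)$ violates $\Phi$ at a probe. Then one of its words $w_S$ is a counterexample to $\mathcal H$, or its profile in $\mathcal L$ violates $\Phi$, which is treated as in case A or B.

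Each witness thus leads to case A, B, or C, and the bound on the number of hypotheses remains valid. The run ends with a correct and determinate hypothesis. Determinacy forces $J=K$. The control accepts $\mathcal L^{[K]}$ with at most $n$ states, so it is minimal. Since $\mathcal L$ obeys $\Phi$, the set $T$ contains all corners of profiles with top $+$. The hypothesis is therefore the canonical automaton.

*Finite sensitivity.* If $\mathcal L$ has finite but unknown sensitivity $s$, the rule need not be learned. Use only the phases $J=2j+1$, with $\Phi=\mathrm{Maj}_j$. At a fork, query only the top and the $J$ sets $[J]\setminus\{i\}$. If the majority rule holds, one of these $J$ branches satisfies (1). Otherwise $s>j$, and we move to the next phase. There are at most $s+1$ phases, case A disappears, and a counterexample costs at most $(J+1)m$ queries.

**Theorem 6.** A forking automaton for any tame language $\mathcal L$ can be learned, knowing only $A$, with at most $K(n+\rho)$ equivalence queries and
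$$O\big(K^2|A|n^2+2^Km(n+\rho)\big)$$
membership queries, in time polynomial in $|A|$, $n$, $\rho$, and $(m+1)^K$. With further computation, the canonical automaton is obtained within the same query bounds.

If $\mathcal L$ has finite sensitivity $s$ and $\mathcal L^{[2s+1]}$ has Nerode index $n'$, the majority variant finds a correct automaton with at most $(s+1)n'$ equivalence queries and $O((s+1)^2(|A|n'^2+mn'))$ membership queries. □

The second part applies to all Boolean combinations in Theorem 5. For example, a DRA with $n_0$ locations and $r$ registers has $s\le r$ and $n'\le n_0(3r+2)^r$. Each of its registers is empty, holds one of at most $2r+1$ slot values, or holds one of $r$ discarded values. The number of membership queries is then linear in $m$, whereas the bound in [16] is exponential in $m$. Our models do not, however, have the succinctness of the DRAs of [7].

## 4 Example application

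*An account service.* Consider a service for arbitrarily many users with three operations.

- $\mathbf{reg}(u,p)$ creates the account $u$ with password $p$, unless that account exists.
- $\mathbf{del}(u,p)$ deletes the account $u$ if $p$ is its password.
- $\mathbf{in}(u,p,t)$ attempts a login with a one-time token $t$.

A word is accepted if it ends in a login with the user's current password and no two logins carry the same token.

The first condition is of kind (a) with two registers. An NRA guesses the user of the last login and tracks that user's password, and the same works for the complement. The negation of the second condition is of kind (c) with one register. So the language is tame with sensitivity at most 3. The majority variant learns it using at most seven registers, whatever the number of users.

No NRA accepts this language. Suppose one with $r$ registers did. Take a registration followed by $2r+2$ correct logins with distinct new tokens. The state after $r+1$ logins misses one earlier token and one later token. Swapping them in the suffix gives a replay that is accepted, by (N). No session automaton accepts the language either, since registering many users and then logging each of them in gives accepted words of unbounded width. The language is therefore outside the classes learned in [6, 9, 10, 11, 16, 17, 18].

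*A run of the learner.* We apply the general algorithm to $\mathcal L_{rep}$ with a single action, which we omit. The first hypothesis has one register and rejects everything. Suppose the teacher returns $aba$. The hypothesis forks before $b$, and the profile there has corner $-$ and top $+$. Case A adds this corner to $T$.

The next hypothesis wrongly accepts $ab$. The probe at its fork is blank, so the profile has corner $-$ and top $-$. This is case B, and a second register is added.

Phase 2 is the last one. The canonical automaton has five locations. Four record which slot values have been emitted, and the fifth is an accepting sink. There are five profiles, and on their corners the rule is disjunction. On the input $abca$, the automaton forks before $c$. The copy that keeps $a$ finds the repetition, and the word is accepted.

## 5 Conclusions

A bound on the number of memorable values is not needed for canonical automata, decidable equivalence, or active learning. Finite degree, together with regularity at bounded width, gives all three. It defines a class closed under Boolean operations and reversal that contains deterministic register automata and several models incomparable with them.

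Our results concern finite words and equality tests, and the algorithm has not been implemented. For the majority rule, the extension theorem needs only quadratic width. We do not know whether Theorems 2 and 3 have elementary bounds for arbitrary rules, or whether there is a corresponding notion of degree for ordered data.
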